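\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ep}{\hfill $\Box$}

\begin{document}

\title[Relative arbitrage and the Stefan problem]{Relative arbitrage horizons under eigenvalue lower bounds via the Stefan problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Large markets, mean curvature flow, optimal stopping, relative arbitrage, Stefan problem, stochastic portfolio theory, total positivity}
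\subjclass[2020]{91G10, 93E20, 60G40, 80A22, 53E10}

\begin{abstract}
Consider markets with $d$ assets in which at least $m\le d-2$ eigenvalues of the instantaneous covariation matrix of the market weights are bounded below by one, in the convexified sense of Lai, Shkolnikov and Soner. The time horizon beyond which all such markets admit relative arbitrage is known to solve a curvature equation in $d-1$ variables. We show that a one-dimensional problem determines this horizon up to a bounded error in $m$. For all $d$, $m$ and initial market weights, it lies between the melting times $\Theta_{m+C}$ and $\Theta_m$ of two one-phase Stefan problems on the line, where $C$ is an absolute constant. For each horizon beyond $\Theta_m$, a single long-only trading rule beats all these markets. The worst-case horizon never exceeds $\pi/(2m^2)$, and we find its exact asymptotics as $m\to\infty$, uniformly in $d$. They range from $\pi/(2m^2)$ when $m/d\to0$ to $1/(2d^2\log d)$ when $m=d-2$, the case of the mean curvature flow of the simplex.
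\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A basic finding of stochastic portfolio theory, due to Fernholz \cite{Fer02}, is that enough volatility allows an investor to outperform the market with certainty. To describe the setting, let $\Delta:=\{x\in[0,\infty)^d:\,x^\top\one=1\}$, where $\one:=(1,\ldots,1)^\top$. A \textit{market} is a continuous $\Delta$-valued semimartingale $\mu$, whose coordinates are the market weights of $d$ assets. A predictable $\mu$-integrable process $\theta$ is a self-financing \textit{trading strategy} if its value $V^\theta:=\theta^\top\mu$ satisfies $\dd V^\theta=\theta^\top\dd\mu$, and it is \textit{long-only} if all $\theta_i$ are nonnegative. It is a \textit{relative arbitrage} over $[0,T]$ if $V^\theta\ge0$ and $V^\theta(T)\ge V^\theta(0)$ almost surely, the last inequality being strict with positive probability.

\medskip

Lower bounds on the volatility of $\mu$ produce relative arbitrage over long time horizons (see \cite{FK05}), but in general not over short ones (see \cite{FKR18}). The \textit{relative arbitrage problem} asks how long one has to wait. Under a lower bound on the trace of $\langle\mu\rangle$, Larsson and Ruf \cite{LR21,LR20} have computed the critical horizon for $d=3$ and characterized it through a geometric flow for $d\ge4$. Lai, Shkolnikov and Soner \cite{LSS} have pointed out that empirical covariation matrices have many significant eigenvalues, their illustration being $m=20$ factors for $d=238$ assets. Accordingly, they ask that the $m$-th largest eigenvalue $\lambda_{(m)}(a)$ of $a=\dd\langle\mu\rangle(t)/\dd t$ be at least $1$. After convexification and the addition of an upper bound $L\ge1$, their condition reads
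\begin{equation}\label{cond}
\sum_{i=1}^d\big(\lambda_{(i)}(a)\wedge1\big)\ge m,\qquad\lambda_{(1)}(a)\le L.
\end{equation}
(This is \cite[display (1.7)]{LSS} with $n=d-1$ and $k=n-m$, because the sum in \eqref{cond} equals $\min_{l\ge0}(l+\sum_{i>l}\lambda_{(i)}(a))$.) Throughout, $d\ge3$ and $m\in\{1,\ldots,d-2\}$.

\medskip

Let $\mathcal P_x$ be the set of laws of continuous $\rr^d$-valued martingales $X$ starting from $x$ for which $\langle X\rangle$ has a density $a$ satisfying $a\one=0$ and \eqref{cond} at almost every time. As explained in \cite{LSS}, the critical horizon for markets with $\mu(0)=x$ is
\begin{equation}\label{value}
v(x):=\sup_{\pp\in\mathcal P_x}\pp\text{-}\mathrm{ess}\inf\tau_\Delta,\qquad\tau_\Delta:=\inf\{t\ge0:\,X(t)\notin\Delta\}.
\end{equation}
By \cite[Theorem 1.1]{LSS}, $v$ is the unique upper semicontinuous viscosity solution of a boundary value problem related to the co-dimension mean curvature flow of \cite{AS96}. That problem has $d-1$ variables, and it leaves open how large $v$ is and how the arbitrage should be carried out. The explicit solution for balls in \cite[Example 3.1]{LSS} places $\sup_\Delta v$ between $1/(d(d-1)m)$ and $(1-1/d)/m$, two numbers whose ratio is $(d-1)^2$.

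\medskip

We show that $v$ is governed, in every dimension, by a problem for a single one-dimensional standard Brownian motion $B$.

\begin{defn}\label{def}
For $x\in\Delta$, let $R_x(y):=\#\{i:\,x_i>y\}$, $y\in\rr$. For $T>0$, set
\begin{equation}\label{index}
M(T,x):=\inf_\tau\,\frac{1}{\E[\tau]}\,\E\bigg[\int_0^\tau R_x(B(s))\,\dd s\bigg],
\end{equation}
where $\tau$ runs through the stopping times of $B$ with $\tau\le T$ and $\E[\tau]>0$. The \textit{melting time} at level $r>0$ is $\Theta_r(x):=\sup\{T>0:\,M(T,x)\ge r\}$, with $\sup\varnothing:=0$.
\end{defn}

The name comes from the classical link between optimal stopping and the Stefan problem (see \cite{Du73,vM76}). The function $w(t,y):=\sup_{\tau\le t}\E[\int_0^\tau(r-R_x(y+B(s)))\,\dd s]$ solves
\begin{equation}\label{stefan}
\min\Big(\partial_tw-\frac12\partial_{yy}w-(r-R_x),\,w\Big)=0,\qquad w(0,\cdot)=0.
\end{equation}
This is the weak form of the one-phase Stefan problem with initial enthalpy $r-R_x$. Water of temperature $(r-R_x)_+$ on the right melts ice of latent heat $(R_x-r)_+$ on the left, and $\Theta_r(x)=\sup\{t\ge0:\,w(t,0)=0\}$ is the time at which the front passes the origin. Our main result is the following.

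\begin{thm}\label{thm:main}
There exists an absolute constant $C\in\mathbb N$ such that, for all $d\ge3$, $m\in\{1,\ldots,d-2\}$, $L\ge1$ and $x\in\Delta$,
\begin{equation}\label{main}
\Theta_{m+C}(x)\le v(x)\le\Theta_m(x).
\end{equation}
Moreover, for every $T>\Theta_m(x)$, there is a long-only trading rule, depending only on $T$, $m$ and $x$, that achieves $V^\theta(T)>V^\theta(0)$ almost surely in every market starting from $x$ and satisfying \eqref{cond} on $[0,T]$.
\end{thm}

Since $C$ does not depend on anything, \eqref{main} determines $v$ to leading order in large markets. We record two instances. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\begin{thm}\label{thm:worst}
Let $T^*:=\sup_\Delta v$, and let $\beta>0$ be the solution of
\begin{equation}\label{beta}
(d-m)\,\beta\,\Phi(\beta)=m\,\phi(\beta).
\end{equation}
\begin{enumerate}[(a)]
\item For all $d\ge3$, $m\in\{1,\ldots,d-2\}$ and $L\ge1$,
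\[
\frac1m\Big(\frac1{m+1}-\frac1d\Big)\le T^*\le\frac1{(d\beta)^2}\le\frac{\pi}{2m^2}.
\]
\item As $m\to\infty$, one has $(d\beta)^2\,T^*\to1$, uniformly in $d\ge m+2$ and $L\ge1$. In particular, as $m\to\infty$,
\[
T^*\sim\frac{\pi}{2m^2}\quad\text{if}\quad\frac md\to0,\qquad T^*\sim\frac1{2d^2\log\frac{d}{d-m}}\quad\text{if}\quad\frac md\to1.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:limit}
Let $d\to\infty$, with $m$, $L$ and $x\in\Delta$ depending on $d$. Suppose that $m/d\to\alpha\in(0,1)$ and that $\frac1d\sum_i\delta_{dx_i}$ converges weakly to a probability measure $\nu$ with $\nu(\{0\})=0$. Then, $d^2v(x)$ converges to the melting time for the initial enthalpy $y\mapsto\alpha-\nu((y,\infty))$, that is, to $\Theta_\alpha$ of Definition \ref{def} with $\nu((y,\infty))$ in place of $R_x(y)$. This limit is positive and finite.
\end{thm}

\begin{rmk}
\begin{enumerate}[(a)]
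\item Some shift in \eqref{main} is unavoidable. If $x$ has exactly $m+1$ non-zero coordinates, then $v(x)=0$ by \cite[Lemma 5.3]{LSS}, while $\Theta_m(x)>0$ by \eqref{occ2} below. We have not computed $C$, and the lower bound in \eqref{main} is informative only if $d>m+C$. \vskip 4pt
\item For $d=238$ and $m=20$, Theorem \ref{thm:worst}(a) gives $0.0021\le T^*\le0.0037$. The comparison with balls gives $8\cdot10^{-7}\le T^*\le0.05$. \vskip 4pt
\item It is conjectured in \cite[Remark 1.1(d)]{LSS} that $v$ does not depend on $L$. We do not decide this. However, \eqref{main} shows that on the simplex any change of $L$ is outweighed by a change of $m$ by $C$, and the limits above do not involve $L$. \vskip 4pt
\item For $m=d-2$ and $L=1$, the equation of \cite{LSS} is the arrival time equation of the classical mean curvature flow, with half the sum of the principal curvatures as the speed. Thus, the regular simplex $\Delta$ becomes extinct at time $(1+o(1))/(2d^2\log d)$. For the cube, Guillen and Kobzar \cite[Theorem 1.2]{GK26} have found the corresponding asymptotics up to a factor of $2$.
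\end{enumerate}
\end{rmk}

Heuristically, a market postpones arbitrage by letting only its largest weights fluctuate and keeping the small ones in reserve. The former make up the water and the latter the ice. The closest precedent we know for this picture is Aldous' ``Up the River'' problem, solved by Tang and Tsai \cite{TT18}, in which allocating a drift among many absorbed Brownian particles leads to a Stefan problem. The ratio in \eqref{index} has the form of a finite-horizon Gittins index \cite{Gi79}, and our upper bound is a Lagrangian relaxation in the spirit of Whittle \cite{Wh88}. For discrete-time bandit problems with a fixed model for the arms, such relaxations are known to have a bounded error under a non-degeneracy condition (see \cite{ZF21}). The bounds in \cite{TT18,ZF21}, like the large market arbitrages of Pal \cite{Pal19}, hold with high probability or in expectation. In contrast, \eqref{value} tolerates no exceptional event, and \eqref{main} is uniform over all configurations.

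\medskip

The main work lies in the lower bound. As in \cite{ST03,FKR18,LR21}, we run a martingale along the level sets of a function. Ours is the value of a stopping problem, viewed as a function of the horizon and of $x$. Its Hessian consists of a diagonal part, which is balanced by the time derivative, and of a part caused by the response of the stopping boundary to $x$. Using total positivity, we bound the trace of the second part along the level sets independently of the number of assets. A bounded change of the running reward then compensates for it.

\medskip

Section \ref{sec2} constructs the arbitrage and proves the upper bound. Section \ref{sec3} contains the total positivity estimate, and Section \ref{sec4} uses it to prove the lower bound. Theorems \ref{thm:worst} and \ref{thm:limit} are deduced in Section \ref{sec5}.

\section{Upper bound on the value function}\label{sec2}

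We begin with two facts about occupation times. For a Brownian motion $B$ with any starting point, a bounded stopping time $\tau$ and $y\in\rr$, It\^o's formula gives
\begin{equation}\label{occ}
\E\bigg[\int_0^\tau\one_{\{B(s)>y\}}\,\dd s\bigg]=\E\big[(B(\tau)-y)_+^2\big]-(B(0)-y)_+^2.
\end{equation}
If $B(0)=0$, $\tau\le T$ and $y>0$, then
\begin{equation}\label{occ2}
\E\bigg[\int_0^\tau\one_{\{B(s)>y\}}\,\dd s\bigg]\le\frac{T}{2y^2}\,\E[\tau].
\end{equation}
Indeed, $B$ reaches $y$ by time $\tau$ with probability at most $\E[\tau]/y^2$, and its expected time above $y$ from then until $T$ is at most $T/2$.

\medskip

The next proposition turns each stopping time into a trading rule. It uses the additive functional generation of \cite{KR17}, with a time-dependent generating function.

\begin{prop}\label{prop:arb}
Let $\tau\le T$ be a stopping time of a standard Brownian motion $B$. For $r,y\ge0$, $t\in[0,T]$ and $z\in\Delta$, set
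\[
g(r,y):=\E\bigg[\int_0^{\tau\wedge r}\one_{\{B(s)<y\}}\,\dd s\bigg],\qquad G(t,z):=\sum_{i=1}^dg(T-t,z_i).
\]
Given a market $\mu$ starting from $x$ and satisfying \eqref{cond} on $[0,T]$, define
\[
V:=G(0,x)+\int_0^\cdot\nabla G(s,\mu(s))^\top\dd\mu(s),\qquad\theta:=\nabla G(\cdot,\mu)+\big(V-\mu^\top\nabla G(\cdot,\mu)\big)\one.
\]
Then, $\theta$ is a long-only self-financing trading strategy with $V^\theta=V$, and almost surely
\[
V(0)=\E\bigg[\int_0^\tau R_x(B(s))\,\dd s\bigg],\qquad V(T)\ge m\,\E[\tau].
\]
\end{prop}

\noindent\textbf{Proof.} By \eqref{occ}, $g(r,y)=\E[\tau\wedge r-(B(\tau\wedge r)-y)_+^2]$. Hence, $g$ is concave in $y$, and $\partial_yg=2\,\E[(B(\tau\wedge r)-y)_+]$ is continuous and nonnegative. Almost everywhere,
\[
\partial_rg=\pp(\tau>r,\,B(r)<y),\qquad-\frac12\partial_{yy}g=\pp(B(\tau\wedge r)>y)\ge\pp(\tau>r,\,B(r)>y).
\]
Consequently,
\begin{equation}\label{gineq}
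\partial_rg-\frac c2\,\partial_{yy}g\ge(c\wedge1)\,\pp(\tau>r),\quad c\ge0.
\end{equation}

Average $g(r+\cdot,y+\cdot)$ against a smooth probability density supported in $[0,\varepsilon]^2$. The result is smooth and satisfies \eqref{gineq} with $\pp(\tau>r+\varepsilon)$ on the right-hand side. As $\varepsilon\downarrow0$, it converges to $g$ locally uniformly, together with its $y$-derivative. Applying It\^o's formula and passing to the limit, we obtain
\begin{equation}\label{Vineq}
V(t)\ge G(t,\mu(t))+\int_0^t\sum_{i=1}^d\big(a_{ii}(s)\wedge1\big)\,\pp(\tau>T-s)\,\dd s,\quad t\in[0,T].
\end{equation}
The diagonal of $a$ is the image of its vector of eigenvalues under a doubly stochastic matrix. Thus, $\sum_i(a_{ii}\wedge1)\ge m$ by Jensen's inequality and \eqref{cond}, and \eqref{Vineq} gives $V(T)\ge m\,\E[\tau]$. The formula for $V(0)$ holds by definition.

Since $\one^\top\mu=1$, we have $\theta^\top\mu=V$ and $\theta^\top\dd\mu=\dd V$. Finally, concavity and $g\ge0$ imply $y\,\partial_yg\le g$. Therefore, $\mu^\top\nabla G\le G\le V$, and $\theta$ is long-only. \ep

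\medskip

\noindent\textbf{Proof of Theorem \ref{thm:main}, except for the lower bound.} Let $T>\Theta_m(x)$. Then, $M(T,x)<m$, so some $\tau\le T$ yields $V(T)\ge m\,\E[\tau]>V(0)$ in Proposition \ref{prop:arb}. This is the asserted trading rule. If $v(x)>T$ held, some $\pp\in\mathcal P_x$ would keep $X$ in $\Delta$ on $[0,T]$. For $\mu=X$, the process $V$ would be a martingale, contradicting $V(T)>V(0)$. Hence, $v(x)\le\Theta_m(x)$. \ep

\medskip

Stopping $B$ when it hits $-\varepsilon$, rescaling, and letting $\varepsilon\downarrow0$ suggests a rule that requires no knowledge of $m$ or $x$.

\begin{exm}
Take $g(r,y):=2\int_0^y\Phi(-z/\sqrt r)\,\dd z$. Then,
\[
\partial_rg=\frac{\phi(0)-\phi(y/\sqrt r)}{\sqrt r},\qquad-\frac12\partial_{yy}g=\frac{\phi(y/\sqrt r)}{\sqrt r},
\]
so \eqref{gineq} holds with $(2\pi r)^{-1/2}$ in place of $\pp(\tau>r)$. Also, $g(r,y)\le y$. The resulting long-only strategy holds $2\Phi(-\mu_i(t)/\sqrt{T-t})$ units of asset $i$ and invests the remaining wealth in the market. It\^o's formula on $[0,t]$, followed by $t\uparrow T$, shows that $V(0)\le1$ and $V(T)\ge m\sqrt{2T/\pi}$. Thus, it beats every market satisfying \eqref{cond} once $T>\pi/(2m^2)$.
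\end{exm}

\section{Brownian motion above a discrete barrier}\label{sec3}

Fix times $0=s_0<s_1<\cdots<s_N<S$ and levels $b_1,\ldots,b_N\in\rr$. For a standard Brownian motion $B$, let $\tau$ be the first $s_n$, $n\ge1$, with $B(s_n)\le b_n$, and let $\tau:=S$ if there is none. We use the following sub-probability densities:
\begin{itemize}
\item $h_n$ is the density of $B(s_n)$ on the event $\{\tau\ge s_n\}$, for $n\ge1$;
\item $K_n(y,\cdot)$ is the density of $B(S)$ on the event $\{B(s_l)>b_l,\;n<l\le N\}$ for a Brownian motion started from $y$ at time $s_n$, for $n\ge0$;
\item $f:=K_0(0,\cdot)$, and $f_n:=K_n(b_n,\cdot)$ for $n\ge1$.
\end{itemize}
All of them are smooth and positive. The result of this section says that the $f_n$ are, on aggregate, nearly proportional to $f$. No regularity of the barrier is assumed.

\begin{prop}\label{prop:key}
There is an absolute constant $C_0$ with the following property. If $b_n\ge-2\sqrt S$ for all $n$, then there exist $\alpha_1,\ldots,\alpha_N\ge0$ such that
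\begin{equation}\label{key}
\sum_{n=1}^Nh_n(b_n)\int_\rr\big(\sqrt S+|z|\big)\,\frac{(f_n(z)-\alpha_nf(z))^2}{f_n(z)}\,\dd z\le C_0\,\frac{\E[\tau^2]}{S^2}.
\end{equation}
\end{prop}

Both sides of \eqref{key} are invariant under Brownian scaling, so we take $S=1$ for the rest of the section. We write $\lesssim$ for inequalities that hold up to an absolute constant, and set
\[
\sigma:=\E[\tau^2],\qquad F_n:=h_n(b_n)\,\frac{f_n}{f}.
\]
With a standard Brownian bridge $B^\circ$, we have $K_0(y,z)=\phi(z-y)\,Q(y,z)$, where
\begin{equation}\label{bridge}
Q(y,z):=\pp\big(B^\circ(s_n)>b_n-(1-s_n)y-s_nz,\;1\le n\le N\big).
\end{equation}

\begin{lemma}\label{lem:tp}
Each $F_n$ is non-increasing. Moreover, for all $z,z'\in\rr$,
\begin{align}
&\sum_{n=1}^Ns_nF_n(z)=\partial_z\log Q(0,z)=z+(\log f)'(z),\label{id1}\\
&\sum_{n=1}^N(1-s_n)\,|F_n(z)-F_n(z')|\le|z-z'|.\label{id2}
\end{align}
\end{lemma}

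\noindent\textbf{Proof.} A positive kernel $K$ is totally positive of order two if $z\mapsto K(y',z)/K(y,z)$ is non-decreasing whenever $y<y'$. Gaussian kernels have this property, and by the Cauchy-Binet formula it is preserved when kernels are composed with respect to any non-zero positive measure (see \cite{Ka68}). Composing with respect to Lebesgue measure on half-lines, we see that every $K_n$ has it. By the Markov property,
\begin{equation}\label{markov}
f(z)=\int_{b_n}^\infty h_n(y)\,K_n(y,z)\,\dd y.
\end{equation}
Dividing by $K_n(b_n,z)$ shows that $f/f_n$ is non-decreasing, which is the first claim.

Neither $h_n$ nor $K_n$ depends on $b_n$. So, \eqref{markov} yields $F_n(z)=-\partial_{b_n}\log Q(0,z)$. The chain rule in \eqref{bridge} now gives \eqref{id1}, as well as
\[
\partial_y\log K_0(y,z)\big|_{y=0}=z+\sum_{n=1}^N(1-s_n)F_n(z).
\]
The left-hand side is non-decreasing in $z$ by total positivity. Since all $F_n$ are non-increasing, \eqref{id2} follows. \ep

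\begin{lemma}\label{lem:tail}
The function $f$ has a unique maximizer $z_0$, which is positive, and
\begin{equation}\label{tails}
f(z)\le f(z_0)\,e^{-(z-z_0)^2/2},\qquad f(z)\lesssim\sigma\,e^{-z^2/2+|z|},\qquad z\in\rr.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} By Lemma \ref{lem:tp}, $z+(\log f)'(z)$ is positive and non-increasing. This gives the claims on $z_0$ and the first bound.

By the Burkholder-Davis-Gundy inequality, $B$ reaches $1$ by time $\tau$ with probability at most $\E[\max_{s\le\tau}B(s)^4]\lesssim\sigma$. Let $z\ge1$. Using that $Q(0,\cdot)$ is non-decreasing, and then the strong Markov property at the hitting time of $1$, we find
\[
Q(0,z)\,\Phi(-z)\le\pp(\tau=1,\,B(1)>z)\lesssim\sigma\,\Phi(1-z).
\]
Since $\Phi(1-z)\lesssim e^z\Phi(-z)$, it follows that $Q(0,z)\lesssim\sigma e^z$ for $z\ge1$. For $z\le1$, we have $Q(0,z)\le Q(0,1)\lesssim\sigma$. As $f=\phi\,Q(0,\cdot)$, the second bound holds. \ep

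\medskip

\noindent\textbf{Proof of Proposition \ref{prop:key}.} We treat late and early times separately.

\smallskip

\noindent\textbf{Case 1: $s_n>1/8$.} We choose $\alpha_n:=0$. By \eqref{id1}, the sum of $h_n(b_n)f_n=fF_n$ over these $n$ is at most $8\,\phi\,\partial_zQ(0,\cdot)$. Integrating by parts and using \eqref{tails}, we bound their contribution to \eqref{key} by
\[
8\int_\rr(1+|z|)\,\phi(z)\,\partial_zQ(0,z)\,\dd z\le8\int_\rr(1+|z|)^2f(z)\,\dd z\lesssim\sigma.
\]

\noindent\textbf{Case 2: $s_n\le1/8$.} We choose $\alpha_n:=f_n(z_0)/f(z_0)$. Then,
\begin{equation}\label{early}
h_n(b_n)\,\frac{(f_n-\alpha_nf)^2}{f_n}=f\,\frac{(F_n-F_n(z_0))^2}{F_n}\le|F_n-F_n(z_0)|\;f\,\max\Big(1,\frac{F_n(z_0)}{F_n}\Big).
\end{equation}
By \eqref{id2}, the sum of $|F_n(z)-F_n(z_0)|$ over these $n$ is at most $\frac87|z-z_0|$. For $z\le z_0$, the maximum in \eqref{early} equals $1$. Hence, by \eqref{tails}, this range contributes at most
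\[
\frac87\,f(z_0)\int_0^\infty(1+z_0+u)\,u\,e^{-u^2/2}\,\dd u\lesssim(1+z_0)f(z_0)\lesssim\sigma.
\]

Now, let $z>z_0$. As in \eqref{bridge}, $f_n$ is the product of the normal density with mean $b_n$ and variance $1-s_n$ and of a non-decreasing function. In view of $b_n\ge-2$, $s_n\le1/8$ and $z_0>0$,
\[
\frac{f_n(z_0)}{f_n(z)}\le\exp\bigg(\frac{(z-b_n)^2-(z_0-b_n)^2}{2(1-s_n)}\bigg)\le\exp\Big(\frac47(z^2-z_0^2)+3z\Big).
\]
Combining this with both bounds in \eqref{tails}, we get
\begin{align*}
f(z)\,\frac{F_n(z_0)}{F_n(z)}&=f(z)\,\frac{f(z)}{f(z_0)}\,\frac{f_n(z_0)}{f_n(z)}\\
&\lesssim\sigma\exp\Big(\frac{z^2}{14}-\frac{(z-z_0)^2}2-\frac47z_0^2+4z\Big)\le\sigma\exp\Big(-\frac{5}{28}z^2+4z\Big),
\end{align*}
where the last step uses $(z-z_0)^2+z_0^2\ge z^2/2$. Thus, up to an absolute constant, the range $z>z_0$ contributes at most $\sigma\int_0^\infty(1+z)\,z\,e^{-5z^2/28+4z}\,\dd z\lesssim\sigma$. \ep

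\section{Lower bound on the value function}\label{sec4}

In this section, $j:=m+2$. We write $x_{(1)}\ge x_{(2)}\ge\cdots$ for the ranked coordinates of a vector $x$, and $\mathcal I(x)$ for the set of indices of its $j$ largest coordinates, with ties resolved in favor of smaller indices.

\subsection{A verification lemma}

The martingales we use move only the coordinates in $\mathcal I(x)$. One of these $j$ dimensions is given up to preserve the sum of the weights, and another to remove the martingale part of a given function.

\begin{lemma}\label{lem:ver}
Let $0<t_0<t_1$, and let $\Gamma\subset[t_0,t_1]$ be a finite set containing $t_0$ and $t_1$. Suppose that $W\!:[t_0,t_1]\times\rr^d\to\rr$ is continuous, is of class $C^{1,2}$ for $t\notin\Gamma$, and has the following properties.
\begin{enumerate}[(a)]
\item If $t\in[t_0,t_1]$, $x\in\Delta$ and $W(t,x)\le0$, then $x_{(j)}>0$.
\item If $t\notin\Gamma$, $x\in\Delta$, and $a$ is the orthogonal projection onto an $m$-dimensional subspace of
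\begin{equation}\label{space}
\big\{\xi\in\rr^d:\ \xi_i=0\text{ for }i\notin\mathcal I(x),\ \ \xi^\top\one=0,\ \ \xi^\top\nabla W(t,x)=0\big\},
\end{equation}
then $\frac12\tr(a\nabla^2W(t,x))\le\partial_tW(t,x)$.
\end{enumerate}
Then, $v(x)\ge t_1-t_0$ for all $x\in\Delta$ with $W(t_1,x)\le0$.
\end{lemma}

\noindent\textbf{Proof.} The space \eqref{space} has dimension at least $m$, and the Gram-Schmidt procedure provides a Borel choice $a(t,x)$ of a projection as in (b). For $t\in\Gamma$, we omit the constraint involving $\nabla W$. By (a) and compactness, there is an $\eta>0$ such that $W(t,x)\le\eta$ implies $x_{(j)}\ge\eta$ on $[t_0,t_1]\times\Delta$.

Let $Z$ be a $d$-dimensional standard Brownian motion and $\varepsilon\in(0,\eta)$. Starting from $\rho_0:=0$ and $X(0):=x$, define
\[
X(s):=X(\rho_l)+a\big(t_1-\rho_l,X(\rho_l)\big)\big(Z(s)-Z(\rho_l)\big),\quad s\in[\rho_l,\rho_{l+1}],
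\]
where $\rho_{l+1}$ is the first $s>\rho_l$ with $|X(s)-X(\rho_l)|=\varepsilon$, $s=\rho_l+\varepsilon$, or $s=t_1-t_0$. We end the recursion at the first $\rho_l$, denoted by $\rho$, for which $\rho_l=t_1-t_0$ or $W(t_1-\rho_l,X(\rho_l))>\eta$. This takes finitely many steps, because the step lengths are i.i.d.\ apart from the truncation at $t_1-t_0$. After $\rho$, we let $X$ continue with the last projection used. Each step changes only coordinates that start out no smaller than $\eta>\varepsilon$, so $X$ stays in $\Delta$ on $[0,\rho]$.

Consider $Y(s):=W(t_1-s\wedge\rho,X(s\wedge\rho))$, which satisfies $Y(0)\le0$. Fix $\varepsilon'>0$. While $t_1-s$ is at distance at least $\varepsilon'$ from $\Gamma$, we use It\^o's formula, (b), and the uniform continuity of the derivatives of $W$ on compact sets. They bound the drift of $Y$ and $\dd\langle Y\rangle/\dd s$ from above by constants that vanish as $\varepsilon\downarrow0$. The remaining times are covered by $|\Gamma|$ intervals of length $2\varepsilon'$. On these, the oscillation of $Y$ tends to $0$ in probability as $\varepsilon'\downarrow0$, uniformly in $\varepsilon$, by Doob's inequality for $X$ and the uniform continuity of $W$ on $[t_0,t_1]\times\Delta$. It follows that $\pp(\sup Y>\eta)\to0$ as $\varepsilon\downarrow0$. Hence, with probability tending to $1$, $X$ belongs to the closed set of paths that stay in $\Delta$ on $[0,t_1-t_0]$.

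The density of $\langle X\rangle$ takes values in the compact convex set of symmetric matrices $a$ with $a\one=0$, trace $m$, and eigenvalues in $[0,1]$. By \cite[Lemma 2.3]{LSS}, the laws of the martingales starting from $x$ with this property form a weakly compact set. It is contained in $\mathcal P_x$ for every $L\ge1$. By the Portmanteau Theorem, $\tau_\Delta\ge t_1-t_0$ almost surely under any limit point as $\varepsilon\downarrow0$. \ep

\medskip

Two simple choices of $W$ will be needed in Section \ref{sec5}. The first is the quadratic function used for three assets in \cite[Section 6]{FKR18}, and the second is the standard exponential potential.

\begin{exm}\label{ex:simple}
Let $\overline x:=\one/d$. Then,
\begin{equation}\label{simple}
v(\overline x)\ge\frac1m\Big(\frac1{m+1}-\frac1d\Big)\qquad\text{and}\qquad v(\overline x)\ge\frac1{2d^2\log d}.
\end{equation}
For the first bound, take $W:=|x|^2+mt-\frac1{m+1}$. Property (b) holds with equality, and (a) holds since a point of $\Delta$ with $|x|^2<\frac1{m+1}$ has at least $m+2$ non-zero coordinates. For the second, take $W:=\sum_ie^{-cx_i+c^2t/2}-1$ with $c:=2d\log d$. This function is convex in $x$, so $\frac12\tr(a\nabla^2W)\le\frac12\tr(\nabla^2W)=\partial_tW$, and it is positive if some $x_i$ vanishes. In both cases, $W(t_1,\overline x)=0$ when $t_1$ is the claimed bound, and we let $t_0\downarrow0$.
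\end{exm}

\subsection{An auxiliary stopping problem}

Fix an integer $\kappa\ge4C_0+1$, with $C_0$ of Proposition \ref{prop:key}. We prove the lower bound in \eqref{main} with
\[
C:=2+2\kappa,\qquad\text{so that}\qquad m+C=j+2\kappa.
\]
Fix also $0<t_0<t_1$ and an integer $D\ge d$ with $D>2(j+2\kappa)$. We work with vectors $x\in\rr^D$, for which $R_x(y)$ counts all $D$ coordinates, and embed $\rr^d$ into $\rr^D$ by appending zeros. Below, $\delta\in(0,t_0)$ is a small mesh size. How small it has to be, and the constants in $O(\cdot)$, depend only on $D$, $t_0$ and $t_1$.

\medskip

For $T\in[t_0,t_1]$, let $N$ be the largest integer with $N\delta<T$. Set $s_n:=n\delta$ for $0\le n\le N$, and $s_{N+1}:=T$. We write $\E_{n,y}$ for the expectation when $B$ starts from $y$ at time $s_n$, and $\mathcal T_n$ for the set of stopping times with values in $\{s_{n+1},\ldots,s_{N+1}\}$. Define
\[
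\ell(s,y):=j-R_x(y)+2\kappa\Big(1-\frac sT\Big),\qquad c_n(y):=\sup_{\rho\in\mathcal T_n}\E_{n,y}\bigg[\int_{s_n}^\rho\ell(s,B(s))\,\dd s\bigg]
\]
for $0\le n\le N$, and
\begin{equation}\label{W}
W(T,x):=\sup_{\rho\in\mathcal T_0}\E_{0,0}\bigg[\sum_{i=1}^D(B(\rho)-x_i)_+^2-(D-j)\rho+\kappa\Big(2\rho-\frac{\rho^2}T\Big)\bigg].
\end{equation}
By \eqref{occ}, the problems defining $W(T,x)$ and $c_0(0)$ differ by the constant $\sum_i(-x_i)_+^2$. In particular,
\begin{equation}\label{Wc}
W(T,x)=c_0(0),\quad x\in[0,\infty)^D.
\end{equation}
The stopping times allowed in \eqref{W} for the horizon $T$ are exactly the truncations at $T$ of those allowed for $t_1$. Hence, $W$ is continuous on $[t_0,t_1]\times\rr^D$.

\medskip

With $c_{N+1}:=0$, dynamic programming gives
\begin{equation}\label{rec}
c_n(y)=\E_{n,y}\bigg[\int_{s_n}^{s_{n+1}}\ell(s,B(s))\,\dd s\bigg]+\E_{n,y}\big[c_{n+1}(B(s_{n+1}))_+\big].
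\end{equation}
Here, $\E_{n,y}[R_x(B(s))]=\sum_i\Phi((x_i-y)/\sqrt{s-s_n})$. So, as long as $N$ stays fixed, the first term is continuously differentiable in $(T,x,y)$, with bounded derivatives and a positive $y$-derivative. It has a positive limit as $y\to\infty$, and a negative limit as $y\to-\infty$ since $D>j+2\kappa$. By backward induction, all these properties pass to $c_n$. (One may differentiate under the second expectation because $c_{n+1}$ has only one zero for $n<N$.) Thus, $c_n$ has a unique zero $b_n=b_n(T,x)$, which is continuously differentiable for $T\notin\delta\mathbb N$ by the Implicit Function Theorem. An optimizer for $c_n$ is
\[
\tau_n:=\min\big(\{s_l:\,n<l\le N,\;B(s_l)\le b_l\}\cup\{T\}\big).
\]
Let $\tau:=\tau_0$ and $B(0)=0$. As in Section \ref{sec3}, $h_n$ denotes the density of $B(s_n)$ on $\{\tau\ge s_n\}$. We further define $\sigma>0$ and the vectors $p,q_1,\ldots,q_N\in\rr^D$ by
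\[
\sigma:=\frac{\E[\tau^2]}{T^2},\qquad p_i:=\E[(B(\tau)-x_i)_+],\qquad q_{n,i}:=\E_{n,b_n}[(B(\tau_n)-x_i)_+]-(b_n-x_i)_+.
\]
Note that $q_{n,i}>0$, by Jensen's inequality and $\tau_n\ge s_{n+1}$.

\begin{lemma}\label{lem:der}
For $T\notin\delta\mathbb N$, the function $W$ is of class $C^{1,2}$, with $\nabla W=-2p$ and
\begin{align}
\partial_TW&=\E\big[\big(j-R_x(B(T))\big)\one_{\{\tau=T\}}\big]+\kappa\sigma,\label{WT}\\
\frac12\nabla^2W&=\mathrm{diag}\big(\pp(B(\tau)>x_i)\big)_{1\le i\le D}+\sum_{n=1}^Nh_n(b_n)\,\frac{q_nq_n^\top}{q_n^\top\one}.\label{Wxx}
\end{align}
\end{lemma}

\noindent\textbf{Proof.} For $b\in\rr^N$, let $J(T,x,b)$ be the expectation in \eqref{W} when $\rho$ is the stopping time determined by the levels $b$. It is a finite sum of Gaussian integrals of piecewise quadratic $C^1$ functions over orthants, and is of class $C^2$. We have $W(T,x)=J(T,x,b(T,x))$, and $\nabla_bJ$ vanishes at the maximizer $b(T,x)$. Hence, $\nabla W=\nabla_xJ=-2p$ and $\partial_TW=\partial_TJ$. The event $\{\tau=T\}$ is determined at time $s_N$, so \eqref{occ} gives the first term in \eqref{WT}. The $T$-derivative of $2\tau-\tau^2/T$ equals $\tau^2/T^2$ both on $\{\tau<T\}$ and on $\{\tau=T\}$, which gives the second.

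Since $\nabla W=\nabla_xJ(T,x,b(T,x))$, it is continuously differentiable. For fixed $b$, the entry $p_i$ depends on $x$ only through $x_i$, with derivative $-\pp(B(\tau)>x_i)$. Conditioning on $B(s_n)$ shows that $\partial_{b_n}p=-h_n(b_n)\,q_n$. It remains to find $\nabla_xb_n$. As $c_n$ is differentiable and $\tau_n$ is optimal, we may differentiate in $x$ with $\tau_n$ held fixed, and \eqref{occ} yields $(\nabla_xc_n)(b_n)=-2q_n$. Adding the same number to $y$ and to all $x_i$ does not change $c_n(y)$, whence $c_n'(b_n)=2q_n^\top\one$. Therefore, $\nabla_xb_n=q_n/(q_n^\top\one)$, and \eqref{Wxx} follows from the chain rule. \ep

\medskip

Next, we locate the levels $b_n$. Let $\gamma>0$ be given by $D\,\Phi(-\gamma)=1/2$.

\begin{lemma}\label{lem:loc}
If $\delta$ is small enough, then for all $T\in[t_0,t_1]$, $x\in[0,\infty)^D$ and $0\le n\le N$:
\begin{enumerate}[(a)]
\item $-\sqrt T\le b_n\le x_{(j)}+\gamma\sqrt\delta$;
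\item $b_n<x_{(j)}$ if $T-s_n\ge\delta^{3/4}$;
\item $b_N\ge x_{(j+1)}-\gamma\sqrt\delta$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (a) We have $\ell(s,y)\le j+2\kappa-D\,\one_{\{y<0\}}$. If $B$ starts from $-\sqrt T$ at time $s_n$, then by \eqref{occ2} its expected time below $0$ until $\rho$ is at least half the expectation of $\rho-s_n$. As $D>2(j+2\kappa)$, we get $c_n(-\sqrt T)<0$. On the other hand,
\begin{equation}\label{ell}
\ell(s,y)\ge1-D\,\one_{\{y<x_{(j)}\}}.
\end{equation}
The choice $\rho=s_{n+1}$ thus gives $c_n(x_{(j)}+\gamma\sqrt\delta)\ge(s_{n+1}-s_n)(1-D\,\Phi(-\gamma))>0$.

\smallskip

(b) Start $B$ from $x_{(j)}$ at time $s_n$. Let $\rho$ be the first of the times $s_{n+1},\ldots,s_N$ at which $B\le x_{(j)}$, and $\rho:=T$ if there is none. By the Sparre Andersen Theorem (see \cite[Section XII.7]{Fel71}), a random walk with a symmetric continuous step distribution is positive at its first $l\ge1$ steps with probability $\binom{2l}l4^{-l}\ge1/(2\sqrt l)$. Taking $l=N-n\le(T-s_n)/\delta$, we obtain
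\[
\E_{n,x_{(j)}}[\rho-s_n]\ge\frac12\sqrt{(T-s_n)\,\delta}\ge\frac12\,\delta^{7/8}.
\]
By \eqref{occ} applied to $-B$, the expected time spent below $x_{(j)}$ until $\rho$ is $\E_{n,x_{(j)}}[(x_{(j)}-B(\rho))_+^2]$. This is at most the expected maximum of the squared increments $(B(s_{l+1})-B(s_l))^2$, $n\le l\le N$, which is $O(\delta\log(1/\delta))$. So, \eqref{ell} implies $c_n(x_{(j)})>0$ for small $\delta$.

\smallskip

(c) For $s\ge s_N$, it holds $\ell(s,y)\le-1+D\,\one_{\{y\ge x_{(j+1)}\}}+2\kappa\delta/t_0$. Consequently, $c_N(x_{(j+1)}-\gamma\sqrt\delta)\le(T-s_N)(-\frac12+2\kappa\delta/t_0)<0$ for small $\delta$. \ep

\subsection{Proof of the lower bound}

We claim that, for small $\delta$, the restriction of $W$ to $[t_0,t_1]\times\rr^d$ satisfies the assumptions of Lemma \ref{lem:ver}, with $\Gamma$ consisting of $t_0$, $t_1$ and the multiples of $\delta$ between them. If $x\in\Delta$ and $W(T,x)\le0$, then $b_0\ge0$ by \eqref{Wc}, and Lemma \ref{lem:loc}(b) gives $x_{(j)}>0$. This is assumption (a).

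\medskip

For assumption (b), fix $T\notin\Gamma$, $x\in\Delta$, and a projection $a$ as described there. We extend $a$ by zeros to a $D\times D$ matrix and abbreviate $\mathcal I:=\mathcal I(x)$. Then, $ap=0$ and $|a\xi|^2\le\sum_{i\in\mathcal I}\xi_i^2$ for all $\xi\in\rr^D$. By \eqref{Wxx},
\begin{equation}\label{split}
\frac12\tr(a\nabla^2W)\le\sum_{i\in\mathcal I}\pp(B(\tau)>x_i)+\sum_{n=1}^Nh_n(b_n)\,\frac{|aq_n|^2}{q_n^\top\one}.
\end{equation}
Let $N'$ be the largest $n$ with $T-s_n\ge\delta^{3/4}$, and put $S:=s_{N'}$. For small $\delta$,
\[
S\ge T/2,\qquad T-S=O(\delta^{3/4}),\qquad N-N'+1=O(\delta^{-1/4}).
\]
The Markov property at time $T/4$ and Chebyshev's inequality give
\begin{equation}\label{dens}
\sup_yh_n(y)\le\frac{\pp(\tau>T/4)}{\sqrt{2\pi(s_n-T/4)}}\le\frac{16\,\sigma}{\sqrt T},\quad N'\le n\le N.
\end{equation}
We estimate the right-hand side of \eqref{split} in three steps.

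\medskip

\noindent\textbf{Step 1: The diagonal part.} For every $y\in\rr$,
\[
j-R_x(y)=\sum_{i\in\mathcal I}\one_{\{y\ge x_i\}}-\sum_{i\notin\mathcal I}\one_{\{y<x_i\}}\ge\sum_{i\in\mathcal I}\one_{\{y>x_i\}}-D\,\one_{\{y<x_{(j+1)}\}}.
\]
Together with \eqref{WT}, this shows that the first sum in \eqref{split} is at most
\[
\partial_TW-\kappa\sigma+D\,\pp\big(\tau<T,\,B(\tau)>x_{(j)}\big)+D\,\pp\big(\tau=T,\,B(T)<x_{(j+1)}\big).
\]
By Lemma \ref{lem:loc}(a),(b), the first event forces $\tau=s_n$ and $B(s_n)\in(x_{(j)},x_{(j)}+\gamma\sqrt\delta]$ for some $n\in\{N'+1,\ldots,N\}$. So, its probability is $O(\delta^{1/4})\,\sigma$ by \eqref{dens}. By Lemma \ref{lem:loc}(c) and \eqref{dens}, the second event has probability at most
\[
\frac{16\,\sigma}{\sqrt T}\int_{-\gamma\sqrt\delta}^\infty\Phi\Big(-\frac{u}{\sqrt{T-s_N}}\Big)\,\dd u=O(\delta^{1/2})\,\sigma.
\]
Hence, the first sum in \eqref{split} does not exceed $\partial_TW-\kappa\sigma+O(\delta^{1/4})\,\sigma$.

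\medskip

\noindent\textbf{Step 2: The terms with $n\ge N'$.} For these $n$,
\[
\frac{|aq_n|^2}{q_n^\top\one}\le\max_iq_{n,i}\le\E_{n,b_n}\big[|B(\tau_n)-b_n|\big]\le\sqrt{T-S}=O(\delta^{3/8}).
\]
In view of \eqref{dens}, they contribute $O(\delta^{1/8})\,\sigma$ in total.

\medskip

\noindent\textbf{Step 3: The terms with $n<N'$.} We apply Proposition \ref{prop:key} with the horizon $S$ and the levels $b_1,\ldots,b_{N'-1}$, which satisfy $b_n\ge-\sqrt T\ge-2\sqrt S$. The associated stopping time is $\tau\wedge S$. Let $f$, $f_n$ and $\alpha_n$ be as in that proposition. For $i\in\mathcal I$, set
\[
\zeta_i(z):=\E\big[(B(\tau)-x_i)_+\,\big|\,\tau\ge S,\,B(S)=z\big].
\]
Since $x_i\ge0$, we have $0\le\zeta_i(z)\le|z|+\sqrt{T-S}\le|z|+\sqrt S$. By Lemma \ref{lem:loc}(b), $b_l<x_i$ for all $l<N'$, so paths stopped before $S$ end below $x_i$. The Markov property at $S$ therefore yields
\[
p_i=\int_\rr\zeta_i\,f\,\dd z,\qquad q_{n,i}=\int_\rr\zeta_i\,f_n\,\dd z,\qquad i\in\mathcal I,\quad1\le n<N'.
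\]
By the Cauchy-Schwarz inequality,
\[
(q_{n,i}-\alpha_np_i)^2\le q_{n,i}\,\omega_n,\qquad\text{where}\quad\omega_n:=\int_\rr\big(\sqrt S+|z|\big)\,\frac{(f_n-\alpha_nf)^2}{f_n}\,\dd z.
\]
The number $\omega_n$ does not depend on $i$. Using $ap=0$, we conclude that
\[
|aq_n|^2=|a(q_n-\alpha_np)|^2\le\sum_{i\in\mathcal I}(q_{n,i}-\alpha_np_i)^2\le\omega_n\,q_n^\top\one.
\]
The factor $q_n^\top\one$ cancels the denominator in \eqref{split}, and with it all dependence on the number of assets. By \eqref{key}, the terms with $n<N'$ add up to at most $C_0\,\E[(\tau\wedge S)^2]/S^2\le4C_0\,\sigma$.

\medskip

Putting the three steps together and recalling $\kappa\ge4C_0+1$, we arrive at
\[
\frac12\tr(a\nabla^2W)-\partial_TW\le\big(4C_0-\kappa+O(\delta^{1/8})\big)\,\sigma\le0
\]
for all small $\delta$, uniformly in $T$, $x$ and $a$. The claim is proved.

\medskip

Finally, let $x\in\Delta$ and $0<t_0<t_1<\Theta_{m+C}(x)$. As $M(\cdot,x)$ is non-increasing, $M(t_1,x)\ge j+2\kappa$. We have $\ell\le j+2\kappa-R_x$, and appending zeros to $x$ only increases $R_x$. Thus, \eqref{index} and \eqref{Wc} give $W(t_1,x)\le0$. By Lemma \ref{lem:ver}, $v(x)\ge t_1-t_0$. Letting $t_0\downarrow0$ and $t_1\uparrow\Theta_{m+C}(x)$ completes the proof of Theorem \ref{thm:main}. \ep

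\section{Asymptotics of the value function}\label{sec5}

For equal weights, the Stefan problem has a self-similar solution going back to Neumann (see \cite[Chapter XI]{CJ59}). Let $\psi(\beta):=\beta\,\Phi(\beta)/\phi(\beta)$, an increasing bijection of $(0,\infty)$. For $r\in(0,d)$, define $\beta_r$ by $\psi(\beta_r)=r/(d-r)$, so that $\beta_m$ is the solution of \eqref{beta}.

\begin{lemma}\label{lem:neumann}
For $r\in(0,d)$ and $\overline x=\one/d$, it holds $\max_\Delta\Theta_r=\Theta_r(\overline x)=(d\beta_r)^{-2}$.
\end{lemma}

\noindent\textbf{Proof.} The expected integral in \eqref{index} equals $\sum_ig(T,x_i)$, with the concave function $g(T,\cdot)$ of Proposition \ref{prop:arb}. Hence, $M(T,x)\le M(T,\overline x)$, which gives the first equality. For the second, set
\[
u(t,y):=r\bigg(1-\frac{\Phi\big((1/d-y)/\sqrt t\big)}{\Phi(\beta_r)}\bigg)_+,\qquad w(t,y):=\int_0^tu(s,y)\,\dd s.
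\]
For $t>0$, both functions vanish exactly on $\{y\le1/d-\beta_r\sqrt t\}$. Off this set, $u$ solves the heat equation. The enthalpy $e:=u-(d-r)\one_{\{u=0\}}$ satisfies $\partial_te=\frac12\partial_{yy}u$ in the sense of distributions, because the singular parts of the two sides on the front have the equal weights
\[
\frac{(d-r)\,\beta_r}{2\sqrt t}\qquad\text{and}\qquad\frac{r\,\phi(\beta_r)}{2\sqrt t\,\Phi(\beta_r)}.
\]
Moreover, $e(0+,\cdot)=r-R_{\overline x}$ almost everywhere. Integrating in time, we see that $\frac12\partial_{yy}w=e-(r-R_{\overline x})$ is bounded and
\[
\partial_tw-\frac12\partial_{yy}w=r-R_{\overline x}+(d-r)\,\one_{\{w=0\}}.
\]
It\^o's formula for functions with bounded generalized derivatives (see \cite[Section 2.10]{Kr80}), applied to $w(T-s,B(s))$, now gives
\[
\E\bigg[\int_0^\tau\big(r-R_{\overline x}(B(s))\big)\,\dd s\bigg]\le w(T,0),\quad\tau\le T,
\]
with equality when $\tau$ is the first zero of $s\mapsto w(T-s,B(s))$. So, $M(T,\overline x)\ge r$ if and only if $w(T,0)=0$, that is, if and only if $\beta_r\sqrt T\le1/d$. \ep

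\medskip

\noindent\textbf{Proof of Theorem \ref{thm:worst}.} (a) The first inequality is contained in \eqref{simple}, and the second follows from Theorem \ref{thm:main} and Lemma \ref{lem:neumann}. By \eqref{beta},
\begin{equation}\label{dbeta}
d\beta=m\Big(\beta+\frac{\phi(\beta)}{\Phi(\beta)}\Big).
\end{equation}
The expression in parentheses is the mean of an $N(\beta,1)$ random variable conditioned to be positive. It increases in $\beta$ and equals $\sqrt{2/\pi}$ at $\beta=0$. This gives the third inequality.

\smallskip

(b) By (a), it suffices to prove $\liminf(d\beta)^2T^*\ge1$ along every sequence of parameters with $m\to\infty$. Passing to a subsequence, we may assume that $d-m$ either tends to infinity or is constant. In the first case, $T^*\ge(d\beta_{m+C})^{-2}$ eventually, by Theorem \ref{thm:main} and Lemma \ref{lem:neumann}. Since $\psi(\beta)/\beta$ is increasing,
\[
1\le\frac{\beta_{m+C}}{\beta_m}\le\frac{\psi(\beta_{m+C})}{\psi(\beta_m)}=\frac{(m+C)(d-m)}{m\,(d-m-C)}\longrightarrow1.
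\]
In the second case, $\beta^2\sim2\log d$, because $\log\psi(\beta)\sim\beta^2/2$ as $\beta\to\infty$. The second bound in \eqref{simple} then gives the claim.

If $m/d\to0$, then $\beta\to0$, and $d\beta\sim m\sqrt{2/\pi}$ by \eqref{dbeta}. If $m/d\to1$, then $\beta\to\infty$ and $\beta^2\sim2\log\frac m{d-m}\sim2\log\frac d{d-m}$. \ep

\medskip

\noindent\textbf{Proof of Theorem \ref{thm:limit}.} For stopping times $\tau\le1$ with $\E[\tau]>0$, probability measures $\nu'$ on $[0,\infty)$ and $c>0$, define
\[
\chi_\tau(y):=\frac1{\E[\tau]}\,\E\bigg[\int_0^\tau\one_{\{B(s)<y\}}\,\dd s\bigg],\qquad H_{\nu'}(c):=\inf_\tau\int\chi_\tau(cy)\,\nu'(\dd y).
\]
With $\nu_d:=\frac1d\sum_i\delta_{dx_i}$, Brownian scaling gives $M(T/d^2,x)=d\,H_{\nu_d}(T^{-1/2})$. Likewise, the asserted limit equals $\sup\{T>0:\,H_\nu(T^{-1/2})\ge\alpha\}$.

On $[0,\infty)$, each $\chi_\tau$ is continuous, concave, non-decreasing and $[0,1]$-valued. In particular, it is $\varepsilon^{-1}$-Lipschitz on $[\varepsilon,\infty)$. Weak convergence is uniform over uniformly bounded, uniformly Lipschitz test functions, and $\nu(\{0\})=0$. Hence, $H_{\nu_d}\to H_\nu$ pointwise.

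The function $H_\nu$ is concave and non-decreasing. By \eqref{occ2}, $\chi_\tau(y)\ge1-1/(2y^2)$, so $H_\nu(c)\to1$ as $c\to\infty$. If $\tau$ is the hitting time of $-\varepsilon$ truncated at $1$, then \eqref{occ} for $-B$ shows that $\chi_\tau(0)\le\varepsilon^2/\pp(\tau=1)$, which tends to $0$ as $\varepsilon\downarrow0$. Thus, $H_\nu(0+)=0$. It follows that there is a $c_*\in(0,\infty)$ with $H_\nu<\alpha$ on $(0,c_*)$ and $H_\nu>\alpha$ on $(c_*,\infty)$. Since $m/d$ and $(m+C)/d$ tend to $\alpha$, both $d^2\Theta_m(x)$ and $d^2\Theta_{m+C}(x)$ converge to $c_*^{-2}$. By Theorem \ref{thm:main}, so does $d^2v(x)$. \ep

\end{document}
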